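\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Top}{\operatorname{top}}
\newcommand{\IL}{\mathsf{IL}}

\title{Audited Transaction Fee Mechanisms for FOCIL:\\ Higher Bribe Thresholds and Matching Upper Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stouka, Ma and Thiery designed Transaction Fee Mechanisms (TFMs) for Fork-Choice Enforced Inclusion Lists (FOCIL) in which honest play remains an equilibrium as long as bribes stay below certain thresholds. Under congestion, their threshold for the block producer is at most the tip of the censored transaction. Working in their model, with equal-size transactions and a common mempool, we give a TFM with the same incentive properties and larger thresholds. These thresholds are exactly optimal among TFMs that produce the same lists, blocks and payments under honest play. When processing costs are zero and the lists can jointly hold a block, the producer resists any bribe up to $\frac12\min\{R,(k-o+1)b\}$, with or without congestion. Here $R$ is the total tip revenue of the block, $k$ is its capacity, and $o$ and $b$ are the rank and bid of the target. This is half the cost of an attack that works against every TFM that includes the highest bids. In the same setting, a second TFM, which reads the full lists and burns forfeited tips, yields a lower bound on the cost of every pure censoring equilibrium in which the producer replies optimally to the lists. That bound assumes that bribes are commonly known and that only the producer creates fake transactions.
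\end{abstract}

\section{Introduction}

A party that builds a block alone can be paid to leave a transaction out. FOCIL \cite{focil} limits this power by letting a committee of \emph{includers} publish lists of transactions that the \emph{block producer} must respect. How much protection the lists give against a briber depends on how all these parties are paid.

\paragraph{Bribery-aware TFM design and overview of \cite{smt}}
Stouka, Ma and Thiery \cite{smt} added includers and a briber to Roughgarden's framework \cite{tfm} and proposed two mechanisms, Double TFM and Single TFM. Their main result is that both are usually dominant-strategy incentive compatible (DSIC) for users, fair-under-congestion, and incentive compatible for includers and producer as long as bribes do not exceed explicit thresholds.

\paragraph{What limits the thresholds}
The producer has two cheap attacks on these mechanisms. Under congestion it exchanges the target for the best excluded transaction and loses only the difference between two tips. Without congestion it crowds the target out of the lists with fake transactions and then invalidates them. A producer who is sure to build the block loses just one tip and one base fee this way. Because of the second attack, \cite{smt} concludes that even unconditional lists help little.

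\subsection{Our results}

We show that the payment rule alone can make both attacks expensive. As in the theorems of \cite{smt}, transactions have equal size, everybody sees the same mempool, and the target is a transaction that honest includers would list. Let $k$ be the block capacity, $m$ the number of includers, $c$ the capacity of a list, and $r$ the base fee. The target has rank $o$, bid $b$ and tip $f$. The honest block has $n$ transactions, whose tips sum to $R$.

In this overview, processing costs are zero, $mc\ge k$, and tips are split evenly between producer and committee. The theorems on our first mechanism allow any capacities and any interior split. They also allow positive costs, given a minimum tip that covers the cost of listing.

\paragraph{Overview: optimal thresholds in the model of \cite{smt}}
\emph{Audited TFM} pays a party its share of the tips only if that party passes a test on the block and on who listed the block's transactions. The burning rule and the attesters' rule are unchanged, and honest play gives exactly the outcome of Single TFM. We prove the four properties established in \cite{smt} (Theorems~\ref{thm:dsic}--\ref{thm:fair}), with a producer threshold of at least
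\[
\tfrac12\min\{R,\ (k-o+1)\,b\}.
\]
The threshold of Single TFM is at most $f/2$ under congestion. Without congestion it is at most $f/2+r$ for a producer who is sure to build the block. On a half-full block the gain can be a factor $k/6$. Our thresholds, for the producer and for the includer responsible for the target, cannot be raised on any mempool without changing the outcomes of honest play (Theorem~\ref{thm:opt}).

\paragraph{Overview: ruling out censoring equilibria}
A threshold shows that honest play is one equilibrium, but there may be others. \emph{Ranked TFM} addresses them. It goes beyond the model of \cite{smt} by reading the full lists and burning forfeited tips. Suppose that bribes are commonly known and that only the producer creates fake transactions. Then every pure censoring equilibrium in which the producer replies optimally to the lists needs a bribe budget of at least
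\[
\min\Big\{\tfrac14R,\ \tfrac14(k-o+1)\,b,\ \tfrac12\big(m-\lceil n/c\rceil\big)f\Big\},
\]
even under congestion (Theorem~\ref{thm:all}). Conversely, a budget of $(m+1)b$ suffices against any deterministic TFM that deters fake transactions and has an optimal producer rule (Theorem~\ref{thm:ceil}). The upper and lower bounds agree within a factor $12$ when $\lceil n/c\rceil\le m/2$ and $f\ge r$ (Corollary~\ref{cor}).

\section{Other Related Works}

The closest work is \cite{smt}. We take from it the model, the fixed split of the tip, and the assignment of consecutive groups of transactions to includers. Its bounds stated for arbitrary payment rules treat the producer's fee from a transaction as independent of the rest of the block. Our payment rules do not have this property.

Fox, Pai and Resnick \cite{fpr} measure censorship resistance by the briber's cost, and show how to force the briber to pay each of many proposers. The factor $m$ in Theorem~\ref{thm:all} comes from their idea. It is developed further for inclusion lists in AUCIL \cite{aucil}, for fraud proofs in \cite{berger}, and for concurrent proposers in \cite{saraf}, which computes mixed equilibria under unconditional bribes. Our concern is a lead producer who moves last, may drop listed transactions from a full block, and may flood the lists with transactions that it later invalidates.

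Two proposals strengthen the consensus rules. Elowsson's FOCILR, specified in EIP-8046 \cite{upil}, forbids displacing a listed transaction by one with a lower ranking fee, and burns a uniform clearing fee. The test in Ranked TFM adapts this ranking condition: we apply it per sender, and as a condition for payment. FairFIL \cite{fairfil} has validators check a disclosure of omitted transactions against their own mempools, so that censorship lasting more than one slot forfeits a block reward. That paper also observes that the block reward caps the cost of censorship. Our guarantees concern the first slot and need no check against the mempool.

Two of our proof techniques are standard. Comparing a real bid with an identical fake one is common in TFM impossibility proofs \cite{cs}, and summing one deviation per player is the basis of smoothness arguments \cite{smooth}.

\section{Background}

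In FOCIL, each includer $j\in\{1,\dots,m\}$ publishes a list $\IL_j$ of at most $c$ transactions. We write $\Lambda=\bigcup_j\IL_j$ and call its members \emph{listed}. The producer then builds a valid block $B$ of at most $k$ transactions. The attesters \emph{accept} $B$ if it is full, or if no omitted listed transaction can be validly appended to it. Otherwise they \emph{reject} it. We put $L=\min\{k,mc\}$.

As in \cite{smt}, a transaction can be invalidated only by transactions from its own sender. Formally, validity is checked sender by sender, single transactions are valid, and subsets of valid sets are valid.

\section{Bribery-aware Multiple Proposer Transaction Fee Mechanism Design}\label{sec:model}

We recall the model of \cite{smt}, with the size of a transaction normalised to one.

\subsection{Phases and Allocation Rules}

Each user has one transaction $u$, with its own sender and a bid $b_u\ge r>0$. The user transactions form the set $M_0$. Includers and the producer can create \emph{fake} transactions from any number of senders of their own.
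\begin{itemize}
\item \emph{Phase 1.} Includers and the producer may add fakes to $M_0$, which gives the mempool $M$.
\item \emph{Phase 2.} The includers simultaneously choose their lists from $M$ and from new fakes.
\item \emph{Phase 3.} The producer sees the lists and chooses $B$ from $M\cup\Lambda$ and from new fakes.
\end{itemize}
A TFM indicates an allocation rule for each party. \emph{Honest play} means following that rule and creating no fakes.

Transactions are ranked by bid, with ties broken by a fixed order. We let a fake take any place among equal bids, which favours the attacker.

\subsection{Payments and Costs}

Only transactions in an accepted block pay. Each burns $r$ and makes nonnegative payments to the producer and the includers, with a total of at most its bid. The vector $\vec\alpha_u\in\{0,1\}^{m+1}$ records whether $u$ is in the block and in each list. Payments are functions of $B$ and $(\vec\alpha_u)_{u\in B}$.

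An \emph{extended} TFM may also read the full lists and burn more than $r$. In either case, payments do not depend on the mempool or on which transactions are fake.

The producer bears a cost $\mu\ge0$ per transaction of an accepted block, and an includer bears a cost $\nu\ge0$ per list entry. These costs do not apply to a party's own fakes. For each fake that it sends to the mempool, the producer also loses a fraction $\gamma\in[0,1]$ of the fees that the fake would pay to the producer and the includers if it were listed and included. The case $\gamma=0$ describes a producer who is sure to build the block.

\subsection{Utilities}

A party's \emph{payoff} is what it receives, less its costs and the payments of its fakes. Its \emph{utility} is its payoff plus its bribe.

The briber targets a transaction $t\in M_0$. The bribe of party $i$, where $i=0$ is the producer, is a nonnegative function of $\vec\alpha_t$ that is zero when $i$ includes $t$. We denote its maximum by $\beta_i$ and call $\sum_{i=0}^m\beta_i$ the \emph{budget}. All bribe functions used in the theorems of \cite{smt} have this form.

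\subsection{Properties}

\begin{definition}[\cite{smt}]
A TFM is
\begin{itemize}
\item \emph{DSIC} if each user has a dominant bid when the includers and the producer are honest;
\item \emph{MCBN} (myopic committee Bayesian-Nash incentive compatible) if, for every $M_0$, honest play maximises each includer's utility when all other parties are honest;
\item \emph{MBBN} if the same holds for the block producer;
\item \emph{fair-under-congestion} if, under honest play, each transaction left out of the block of an overfull mempool has a bid that gets it both listed and included;
\item \emph{censorship resistant} if its allocation rules ignore the bribes.
\end{itemize}
\end{definition}

All TFMs in this paper are deterministic and censorship resistant. Beliefs about the bribes of other parties therefore play no role in MCBN and MBBN.

\begin{definition}\label{def:eq}
Fix $M_0$ and commonly known bribes. A \emph{credible equilibrium} is a pure Nash equilibrium in which, following the equilibrium play of Phase 1, the producer's block maximises its utility for every profile of lists. It is \emph{censoring} if $t$ does not end up in an accepted block.
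\end{definition}

Every pure subgame-perfect equilibrium is credible.

\section{FOCIL TFMs}\label{sec:tfms}

\paragraph{Definitions and assumptions}
Fix a committee share $z\in(0,1)$ and a minimum tip $\phi\ge0$ with $z\phi\ge\nu$. The \emph{tip} of $u$ is $f_u=b_u-r-\mu$, and $zf_u$ is its \emph{committee fee}. We call $u$ \emph{eligible} if $f_u\ge\phi$.

Given a set $S$, keep the best eligible transaction of each sender, and let $\Top(S)$ consist of the best $k$ of these, or of all of them if there are fewer. Positions in $\Top(S)$ are counted by rank. The \emph{window} $W_j(S)$ consists of the members of $\Top(S)$ in positions $(j-1)c+1,\dots,jc$. The union $W(S)$ of the $m$ windows thus covers the first $L$ positions. The definition gives
\begin{equation}\label{eq:top}
\Top(S\cup S')=\Top(\Top(S)\cup S').
\end{equation}

Write $\Top(M_0)=\{t_1,\dots,t_n\}$ in order of rank. Let $f_i$ be the tip of $t_i$, put $f_i=0$ for $i>n$, and let $R=\sum_if_i$. The target is $t=t_o$, with $o\le\min\{n,L\}$.

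\subsection{Audited TFM}

\paragraph{Allocation rule}
Includer $j$ lists $W_j(M)$. The producer builds $\Top(M)$.

\paragraph{Payment rule}
Each transaction $u$ of an accepted block $B$ burns $r$ and pays $\min\{\mu,b_u-r\}$ to the producer. In addition:
\begin{itemize}
\item Includer $j$ \emph{passes} if $W_j(B)\subseteq\IL_j$. It then receives $zf_u$ from each $u\in W_j(B)$.
\item The producer \emph{passes} if $B=\Top(B)$ and $W(B)\subseteq\Lambda$. It then receives $(1-z)f_u$ from each $u\in B$.
\end{itemize}
Nothing else is charged. Both tests use only $B$ and $(\vec\alpha_u)_{u\in B}$, so this is a TFM in the sense of \cite{smt}. The producer's test does not see omitted transactions. It detects them by counting, since honest lists have no spare entries.

\paragraph{Bribe thresholds}
Honest play assigns the target to includer $a=\lceil o/c\rceil$. Put $p_j=\min\{jc,k\}$. It takes $d=L-o+1$ fakes to push the target out of all windows, and $e=p_a-o+1$ fakes to push it out of its own.

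Let $g_i=zf_i-\nu\ge0$ for $i\le n$, and $g_i=0$ for $i>n$. The honest payoffs are $(1-z)R$ for the producer and $U_j=\sum_{i=(j-1)c+1}^{p_j}g_i$ for includer $j$. Empty sums are zero. Define
\begin{align*}
C_{BP}&=d\big(r+zf_o+\gamma(\mu+f_o)\big)+(1-z)\Big(f_o+\sum_{i=k-d+2}^{k}f_i\Big),
&\tau_{BP}&=\min\{(1-z)R,\ C_{BP}\},\\
C_{CM}&=e\big(r+\mu+(1-z)f_o\big)+\sum_{i=o}^{p_a}g_i,
&\tau_{CM}&=\min\{U_a,\ C_{CM}\}.
\end{align*}

\paragraph{Properties of Audited TFM}
Appendix~\ref{app:audited} proves that the mechanism is usually DSIC, MCBN with threshold $\tau_{CM}$, MBBN with threshold $\tau_{BP}$, and fair-under-congestion. A party that drops the target must therefore give up all its revenue or pay to outbid the target. Appendix~\ref{app:upper} shows that no TFM with the same honest outcomes can make either option more expensive.

\paragraph{Comparison with Single TFM}
Suppose that every nonnegative tip in $M_0$ is eligible, as is automatic when $\phi=\nu=0$. Honest play then gives the same outcome as in Single TFM. In our notation, the thresholds in \cite{smt} are at most
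\[
\begin{array}{ll}
g_o&\text{for includer }a,\\[2pt]
(1-z)f_o&\text{for the producer, if }|M_0|>k,\\[2pt]
\min\{(1-z)R,\ (1-z)f_o+\gamma d(\mu+f_o)+\kappa r\}&\text{for the producer, if }|M_0|\le k.
\end{array}
\]
Here $\kappa=1$, or $\kappa=\lceil d/m\rceil$ if a list may hold only one transaction per sender. Comparing term by term shows that $\tau_{CM}$ and $\tau_{BP}$ are never smaller. Theorem~\ref{thm:mcbn} also covers the bribes that \cite{smt} allows for the other includers.

For example, let $z=\frac12$, $\mu=\nu=\phi=\gamma=0$ and $mc\ge k$, and let every tip equal $r$. With $k/2$ users, the producer's threshold rises from at most $3r/2$ (for $\kappa=1$) to $kr/4$. With more than $k$ users, it rises from $0$ to $\min\{kr/2,\ 2(k-o+1)r\}$.

\subsection{Ranked TFM}

Ranked TFM is an extended TFM. We define it for $\mu=\nu=\phi=0$ and $mc\ge k$.

\paragraph{Allocation rule}
Includer $j$ lists $W_j(M)$. The producer takes $\Top(M\cup\Lambda)$ and appends further listed transactions for as long as space and validity permit.

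\paragraph{Payment rule}
In an accepted block $B$, each member of $\Top(B)$ pays its bid, and any other transaction pays $r$.
\begin{itemize}
\item The committee fee of $u\in\Top(B)$ goes to the includer of smallest index, if any, that listed a transaction from the sender of $u$.
\item The producer \emph{passes} if $\Top(B)=\Top(B\cup\Lambda)$. It then receives $(1-z)f_u$ from each $u\in\Top(B)$.
\end{itemize}
Everything else is burnt.

\paragraph{Properties of Ranked TFM}
Let
\[
\sigma=\min\Big\{(1-z)R,\ (k-o+1)(r+zf_o)+(1-z)\sum_{i=o}^kf_i\Big\},
\]
which equals $\tau_{BP}$ when $\gamma=0$. Appendix~\ref{app:ranked} proves that Ranked TFM is MBBN with threshold $\sigma$. It also proves that, if includers create no fakes, a censoring credible equilibrium needs a budget of at least $\min\{\sigma/2,\ (m-\lceil n/c\rceil)zf_o\}$.

\paragraph{Trade-offs between Audited TFM and Ranked TFM}
Audited TFM needs no change to the model. Its guarantees, like MCBN and MBBN in \cite{smt}, concern one party deviating from honest play. It penalises a producer who adds a high bid that the lists missed, and its producer rule need not be optimal once an includer has deviated. We make no claim about its other equilibria.

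Ranked TFM has neither of these two drawbacks. In exchange, it needs the full lists, and for includers we prove only the threshold of \cite{smt}.

\section{Conclusion}

The low bribe thresholds of earlier FOCIL mechanisms come from paying for each transaction separately. Making a party's whole revenue depend on a test raises them to the largest values compatible with the same honest outcomes.

We do not treat unequal sizes, differing views of the mempool, or off-chain agreements between users and proposers. Theorem~\ref{thm:all} does not cover mixed equilibria or equilibria in which includers create fakes. These are left open.

\appendix

\section{Audited TFM}\label{app:audited}

The assumptions of the first theorem correspond to those under which \cite{tfm,smt} call a TFM ``usually'' DSIC.

\begin{theorem}\label{thm:dsic}
Let $\pi=r+\mu+\phi$. Assume that users do not bid above their values and that at most $k$ users have value at least $\pi$. In Audited TFM it is dominant to bid $\pi$ if one's value is at least $\pi$, and to abstain otherwise.
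\end{theorem}

\begin{proof}
At most $k$ bids are eligible, so a transaction is included exactly when its bid is at least $\pi$. A user with value below $\pi$ therefore gets zero from every permitted bid.

An included transaction with tip $f$ pays $r+\mu+(1-z)f$, and a further $zf$ if it is in the first $L$ positions. This amount is nondecreasing in $f$, and it is at most $\pi$ when $f=\phi$. So bidding $\pi$ is optimal for every other user.
\end{proof}

\begin{theorem}\label{thm:mcbn}
Audited TFM is MCBN under the following bribes. Includer $a$ has any bribe function with $\beta_a\le\tau_{CM}$. Each other includer is offered an arbitrary constant for omitting $t$, plus a bonus of at most $eg_o$ that is paid only if $t\notin B$.
\end{theorem}

\begin{proof}
Let includer $j$ deviate while the others are honest. The block is $B=\Top(M)$, so all other includers pass, and fakes that appear only in $\IL_j$ are not included. If $B$ is rejected or $j$ fails, the payoff of $j$ is at most $0$.

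Suppose that $B$ is accepted and $j$ passes. Then the producer passes too. Each fake $y\in B$ costs $j$ the amount $r+\mu+(1-z)f_y$, plus $zf_y$ if it lies in another includer's window.

Put $q=(j-1)c$. Let $s$ be the number of fakes in earlier windows, and $x$ the number in the first $p_j$ positions. Every user transaction in $W_j(B)$ is some $t_i$ with $q-s<i\le p_j-x$. At most $s$ of them have $i\le q$. Each of these earns no more than the committee fee of any of the $s$ earlier fakes, which outrank it. Cancelling these terms shows that the payoff of $j$ is at most
\begin{equation}\label{eq:incl}
\sum_{i=q+1}^{p_j-x}g_i\ -\sum_{\text{fakes }y\in B}\big(r+\mu+(1-z)f_y\big)\ -\sum_{\substack{\text{fakes }y\text{ in}\\ \text{later windows}}}zf_y .
\end{equation}
So no deviation has payoff above $U_j$. It remains to consider deviations that increase the bribe.

\paragraph{If $j=a$}
To be paid a bribe, $a$ must omit $t$. If $B$ is rejected or $a$ fails, then $a$ loses at least $U_a$. Otherwise $t\notin W_a(B)$. Fakes can only move $t$ down, so the first $p_a$ positions hold transactions that outrank $t$. At most $o-1$ of them belong to users. Hence $x\ge e$, and these fakes have tips of at least $f_o$. By \eqref{eq:incl}, the loss is at least $C_{CM}$.

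\paragraph{If $j\ne a$}
Honest play already earns the constant. It suffices to show that $j$ loses at least $eg_o$ whenever $t\notin B$. In that case $B$ consists of $k$ transactions that outrank $t$, so it is accepted. At most $o-1$ of them belong to users. Hence the first $p_a$ positions contain at least $e$ fakes, and every fake in $B$ has a committee fee of at least $g_o$.

Let $j<a$. Then $U_j$ has $c\ge e$ terms, each at least $g_o$, so failing loses at least $eg_o$. If $j$ passes, then by \eqref{eq:incl} it loses at least $\min\{x,c\}\,g_o+\max\{e-x,0\}\,g_o\ge eg_o$.

Let $j>a$. The fakes in earlier windows outnumber the user transactions in $W_j(B)$ by at least $\min\{q,k\}-o+1\ge e$. Each of those fakes pays another includer at least as much as $j$ earns from any transaction in $W_j(B)$. So the payoff of $j$ is at most $-eg_o$, whether or not it passes.
\end{proof}

\begin{theorem}\label{thm:mbbn}
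For every $\gamma\in[0,1]$, Audited TFM is MBBN under every bribe function with $\beta_0\le\tau_{BP}$.
\end{theorem}

\begin{proof}
Let the producer deviate while the includers are honest. Then $\Lambda=W(M)$ has at most $L$ members, and their senders are distinct. If $B$ is rejected or the producer fails, its payoff is at most $0$, so it loses at least $(1-z)R\ge\beta_0$.

Suppose that $B$ is accepted and the producer passes. We claim that $W(B)=\Lambda$.
\begin{itemize}
\item If $|B|\ge L$, then $W(B)$ is a subset of $\Lambda$ with $L$ members, so the two are equal.
\item If $|B|<L$, then $B=W(B)\subseteq\Lambda$ and $B$ is not full. A member of $\Lambda\setminus B$ would share its sender with no member of $B$. It could then be appended, and $B$ would be rejected. So $B=\Lambda$.
\end{itemize}
It follows that $W_j(B)=\IL_j$ for all $j$, and every includer passes.

The producer nets $(1-z)f_u$ from each user transaction $u\in B$ and loses money on each fake. Its payoff is thus at most $(1-z)R$, which settles the case $t\in B$.

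If $t\notin B$, then $t\notin\Lambda$ by the claim. Hence $\Lambda$ consists of $L$ transactions that outrank $t$, and at least $d$ of them are fakes. These fakes were sent to the mempool, lie in $B$, and pay their committee fees. Each costs at least $r+zf_o+\gamma(\mu+f_o)$.

At most $k-d$ places remain for user transactions other than $t$. Since $o\le k-d+1\le k$, their tips sum to at most $\sum_{i=1}^{k-d+1}f_i-f_o$. The payoff is therefore at most $(1-z)R-C_{BP}$, and the loss is at least $\beta_0$.
\end{proof}

\begin{theorem}\label{thm:fair}
Audited TFM is fair-under-congestion.
\end{theorem}

\begin{proof}
An eligible bid above all other bids takes the first position of $\Top(M)$. It is listed by includer $1$ and included in the block.
\end{proof}

\section{Upper Bounds}\label{app:upper}

\begin{theorem}\label{thm:opt}
Consider a TFM, possibly extended, whose honest play gives the same lists, block and payments as Audited TFM on every mempool with distinct senders. Fix any $M_0$ and any target $t_o$ with $o\le\min\{n,L\}$. A constant bribe above $\tau_{BP}$ for omitting the target gives the producer a profitable deviation from honest play. A constant bribe above $\tau_{CM}$ does the same for includer $a$.
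\end{theorem}

\begin{proof}
An empty block or an empty list has nonnegative payoff and earns the bribe. This handles bribes above $(1-z)R$ and $U_a$, respectively. Below, all fakes have bid $b_t$, have distinct new senders, and rank immediately above $t$.

Let the producer send $d$ such fakes to the mempool. Exactly $L$ transactions of $M$ now outrank $t$, so the honest lists for $M$ and for $M\setminus\{t\}$ coincide. The producer builds $\Top(M\setminus\{t\})$. The payment rule sees precisely the honest play for $M\setminus\{t\}$, so it pays as Audited TFM does. Each fake costs $r+zf_o+\gamma(\mu+f_o)$, and the user tips in the block sum to $\sum_{i=1}^{k-d+1}f_i-f_o$. The producer omits $t$ and has payoff $(1-z)R-C_{BP}$.

Let includer $a$ send $e$ such fakes to the mempool and list $W_a(M)$. The payment rule sees the honest play for $M$. The list consists of $t_{(a-1)c+1},\dots,t_{o-1}$ and the $e$ fakes. So $a$ omits $t$ and has payoff $U_a-C_{CM}$.
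\end{proof}

The next bounds do not fix the honest payments.

\begin{theorem}\label{thm:ceil}
Let $\phi=\nu=0$, and consider any TFM, possibly extended.
\begin{enumerate}
\item[(i)] A constant bribe above $R$ violates MBBN.
\item[(ii)] If honest play always builds $\Top(M)$, the briber can exclude $t$ without bribes by spending at most $(k-o+1)b_t$ on transactions of its own.
\item[(iii)] Suppose that, without bribes, the TFM is MCBN and MBBN. Suppose also that its producer rule maximises, after every profile of lists, the payoff of a producer that sent no fakes to the mempool. Then some bribes with budget $(m+1)b_t$ admit a censoring credible equilibrium, whether or not includers may create fakes.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) An included user transaction $u$ leaves the producer at most $b_u-r-\mu$. The honest payoff is thus at most $R$, and an empty block earns the bribe.

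(ii) The briber sends $k-o+1$ transactions with bid $b_t$ and distinct senders, all ranked above $t$.

(iii) Offer each includer $b_t$ for omitting $t$. Offer the producer $b_t$ if $t$ is in no list and not in the block. Let every party play honestly as if $t$ were absent from the mempool. If $t$ is listed, the producer treats it as an includer's fake. This profile censors $t$. We compare each deviation with the bribe-free game on $M_0\setminus\{t\}$.

A deviation that does not use $t$ leaves the bribe unchanged and has the same payoff as in that game, so it is unprofitable. A deviation that introduces $t$ is also possible in that game, with $t$ as the deviator's own fake, and it is unprofitable there. The only advantage of $t$ being real is that the deviator does not pay for it. This is worth at most $b_t$, and the deviator forfeits a bribe of $b_t$.

The same comparison shows that the producer's reply is optimal after any lists that omit $t$. After lists that contain $t$, the producer can earn no bribe, and its reply is optimal by assumption.
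\end{proof}

\section{Ranked TFM}\label{app:ranked}

Throughout this appendix, $\mu=\nu=\phi=0$ and $mc\ge k$. A passing producer pays a net amount of $r+zf_y$ for each of its fakes $y\in\Top(B)$, and $r$ for each of its other fakes in $B$.

\begin{lemma}\label{lem}
Consider a play of Ranked TFM in which includers create no fakes. Let $\Phi$ be the total that they receive from the producer's fakes. The producer's payoff is at most $(1-z)R-\Phi$. If the payoff exceeds $(1-z)R-\sigma$, then:
\begin{enumerate}
\item[(a)] the block is accepted and the producer passes;
\item[(b)] $t\in\Top(M_0\cup\Lambda)$;
\item[(c)] if $t\in\Lambda$, then $t\in B$.
\end{enumerate}
\end{lemma}

\begin{proof}
User transactions pay the producer at most $(1-z)R$, and its fakes cost it at least $\Phi$. A payoff above $(1-z)R-\sigma$ is positive, which gives (a).

Suppose that $\Top(B)$ contained $k-o+1$ fakes that outrank $t$. Then $B$ would contain at most $o-1$ user transactions, and the payoff would be at most
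\[
(1-z)\sum_{i<o}f_i-(k-o+1)(r+zf_o)\ \le\ (1-z)R-\sigma .
\]
So at most $k-o$ fakes, and at most $k-1$ transactions in all, outrank $t$ in $\Top(B)=\Top(B\cup\Lambda)$. This gives (c).

It also shows that every sender of a listed fake that outranks $t$ is represented in $\Top(B)$ by a fake that outranks $t$. There are thus at most $k-o$ such senders. Only $o-1$ user transactions outrank $t$, so (b) follows.
\end{proof}

\begin{theorem}\label{thm:ranked}
Ranked TFM is DSIC under the assumptions of Theorem~\ref{thm:dsic}, and it is fair-under-congestion. It is MBBN whenever $\beta_0\le\sigma$. It is MCBN under constant bribes for omitting $t$ whenever $\beta_a\le z(f_o-f_{ac+1})$. Finally, its producer rule maximises, after every profile of lists, the payoff of a producer that sent no fakes to the mempool.
\end{theorem}

\begin{proof}
Honest outcomes are those of Audited TFM, which gives the first two claims.

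For MBBN, honest includers produce $\Lambda=\Top(M)$, so $\Top(M_0\cup\Lambda)=\Lambda$. By Lemma~\ref{lem}, the producer's payoff never exceeds $(1-z)R$, and it is at most $(1-z)R-\sigma$ if $t\notin B$.

For MCBN, let includer $j$ deviate, put $q=(j-1)c$, and let $s$ be the number of its fakes on earlier lists. Its own fakes always cost it money. Suppose that it collects the committee fee of $t_i$. Then $t_i$ lies behind position $q$ in $\Top(M)$, so $i>q-s$ and the $s$ fakes outrank $t_i$. Their senders are therefore represented in $\Top(B)$ with tips of at least $f_i$, and those committee fees go to earlier includers.

These fees cancel the earnings from the at most $s$ indices $i\le q$. What remains is at most $c$ committee fees with distinct indices above $q$. Their sum is at most $U_j$. If $j=a$ and the index $o$ is missing, it is at most $U_a-z(f_o-f_{ac+1})$.

For the last claim, the indicated block is accepted and passes. Moreover, $\Top(M\cup\Lambda)$ has the largest sum of tips among sets of at most $k$ transactions from $M\cup\Lambda$ with distinct senders, and new fakes only add costs.
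\end{proof}

In particular, honest play is a credible equilibrium when there are no bribes, and Ranked TFM meets the hypotheses of Theorem~\ref{thm:ceil}.

\begin{theorem}\label{thm:all}
Consider Ranked TFM, and suppose that includers create no fakes, while the producer may create them in Phases 1 and 3. For every $M_0$, every $\gamma$ and all bribe functions, a censoring credible equilibrium can exist only if
\[
\beta_0\ge\frac\sigma2\qquad\text{or}\qquad\sum_{i=0}^m\beta_i\ \ge\ \big(m-\lceil n/c\rceil\big)\,zf_o .
\]
\end{theorem}

\begin{proof}
Assume $\beta_0<\sigma/2$. Take a censoring credible equilibrium with listed set $\Lambda$, block $B$ and producer payoff $V$.

The producer can secure $(1-z)R$ by sending no fakes and building $\Top(M_0)$. Hence $V\ge(1-z)R-\beta_0$. By Lemma~\ref{lem}, $\Phi\le\beta_0$, the block is accepted, and the producer passes. The equilibrium is censoring, so $t\notin B$, and therefore $t\notin\Lambda$.

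Let $P$ be the set of user transactions in $\Top(M_0\cup\Lambda)$. By part (b) of the lemma, $P=\{t_1,\dots,t_N\}$ with $o\le N\le n$.

\paragraph{Step 1: what the includers earn}
We show that $B$ has at most $N$ user transactions. This is clear if all of them lie in $P$. Otherwise take a user transaction $v\in B\setminus P$. Then $\Top(M_0\cup\Lambda)$ consists of $k$ transactions that outrank $v$, and $k-N$ of them are listed fakes with distinct senders. Since $v\in\Top(B)=\Top(B\cup\Lambda)$, each of these senders is represented in $B$. This leaves at most $N$ places.

The payoffs of the includers therefore sum to at most
\begin{equation}\label{eq:earn}
z\sum_{i=1}^Nf_i+\Phi\ \le\ z\sum_{i=1}^Nf_i+\beta_0 .
\end{equation}

\paragraph{Step 2: the producer still passes after a deviation}
Let one includer change its list to some $A\subseteq P$, and let $\Lambda'\subseteq\Lambda\cup P$ be the new listed set. Put $S=B\cup P$. Let $B'=S$ if $|S|\le k$. Otherwise let $B'$ be any $k$ members of $S$ that include $\Top(S)$.

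The block $B'$ is valid. It is accepted, because either it is full, or $B$ was an accepted block that was not full and $B'=B\cup P$. It passes, because \eqref{eq:top} and $\Top(B\cup\Lambda)=\Top(B)$ give $\Top(S\cup\Lambda)=\Top(S)$, while $\Top(S)\subseteq B'\subseteq B'\cup\Lambda'\subseteq S\cup\Lambda$.

The set $\Top(B')$ arises from $\Top(B)$ by adding user transactions and removing at most as many transactions of lower rank. No fake is added to the block. So $B'$ has payoff at least $V$.

The producer's actual reply $B''$ is optimal, so its payoff is at least $V-\beta_0>(1-z)R-\sigma$. By Lemma~\ref{lem}, $B''$ is accepted, it passes, and it contains $t$ if $t\in\Lambda'$.

\paragraph{Step 3: the reply contains all of $A$}
Suppose that $v\in A\setminus B''$. Since $B''$ passes, it consists of $k$ transactions with distinct senders, all of which outrank $v$. Define two sets.
\begin{itemize}
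\item $Z$ consists of the members of $B''$ whose sender has no transaction in $M_0\cup\Lambda$ that outranks $v$. All of them are fakes.
\item $Q$ contains, for each sender absent from $B''$, its best transaction in $\Lambda'$, provided that this transaction is $v$ or outranks $v$. In particular, $v\in Q$.
\end{itemize}
Since $v\in\Top(M_0\cup\Lambda)$, at most $k$ senders have a transaction in $M_0\cup\Lambda$ ranked at least as high as $v$. So $(k-|Z|)+|Q|\le k$, and we can replace $|Q|$ members of $Z$ by $Q$.

The new block is full, its senders are distinct, and its lowest member is $v$. Every transaction of $\Lambda'$ either ranks below $v$, or has its sender represented in the new block at an equal or higher rank. So the new block is accepted and passes.

Because $B''$ passes, all its members outrank all members of $Q$. Each replacement therefore exchanges a fake for a user transaction or for a fake that costs no more. Bringing in $v$ saves at least $r>0$. Finally, $t\notin Q\cup Z$, so the bribe is unchanged. This contradicts the optimality of $B''$.

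\paragraph{Step 4: summing the deviations}
Let $h=\lceil N/c\rceil\le m$. For $j\le h$, put $N_j=\min\{jc,N\}$. The lists of includers $1,\dots,j-1$ hold at most $(j-1)c$ transactions. So includer $j$ can list $N_j-(j-1)c$ members of $\{t_1,\dots,t_{N_j}\}$ that are on no earlier list. By Steps 2 and 3, this earns at least $z\sum_{i=(j-1)c+1}^{N_j}f_i$.

Each includer $j>h$ can list $t$ alone. This earns $zf_o$, because $t\notin\Lambda$.

None of these deviations is profitable. Summing over $j$ and using \eqref{eq:earn} gives
\[
z\sum_{i=1}^Nf_i+(m-h)\,zf_o\ \le\ z\sum_{i=1}^Nf_i+\beta_0+\sum_{j=1}^m\beta_j .
\]
Since $h\le\lceil n/c\rceil$, the theorem follows.
\end{proof}

We end by comparing our guarantees with the three attacks of Theorem~\ref{thm:ceil}.

\begin{corollary}\label{cor}
Let $z=\frac12$, $\mu=\nu=\phi=0$ and $mc\ge k$. Then
\[
\tau_{BP}\ \ge\ \sigma\ \ge\ \tfrac12\min\{R,\ (k-o+1)b_t\}.
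\]
If also $\lceil n/c\rceil\le m/2$ and $f_o\ge r$, then in the setting of Theorem~\ref{thm:all} every censoring credible equilibrium has a budget of at least
\[
\tfrac1{12}\min\{R,\ (k-o+1)b_t,\ (m+1)b_t\}.
\]
\end{corollary}

\begin{proof}
The first claim follows from $d=k-o+1$ and $r+f_o/2\ge b_t/2$. For the second, the assumptions give $m\ge2$ and $f_o\ge b_t/2$. Hence $(m-\lceil n/c\rceil)f_o/2\ge mb_t/8\ge(m+1)b_t/12$. Now apply Theorem~\ref{thm:all} and the first claim.
\end{proof}

\end{document}
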